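# When Reward Weighting Learns Features: Exact Temperature Thresholds in the Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting a sample with reward $y$ by $e^{y/\beta}$ lets online SGD find the hidden direction of a Gaussian single-index reward from $\widetilde O(d)$ samples. Existing guarantees require a high temperature $\beta$: above a link-dependent constant for upper-bounded polynomial links, and above a power of $\log d$ otherwise. We determine which temperatures actually work.

For upper-bounded links there is no threshold. All but finitely many fixed temperatures give $\widetilde O(d)$ samples. At the exceptional temperatures, weighting can raise the cost of a degree-$q$ link from $\widetilde O(d)$ to $d^{q-1-o(1)}$, and $\Theta(q)$ temperatures are necessary and sufficient to cover all links.

For links that are not upper-bounded, we compute the exact sample exponent as a function of the temperature. For degree $q\ge4$ and leading coefficient $\pm c_*$, the cost jumps from nearly linear to superpolynomial at $\beta=4c_*(2\log d)^{q/2-1}$. Links of lower degree pass through a continuum of exponents. The lower bounds hold for every step-size schedule.

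## 1 Introduction

KL-regularized alignment turns a reward $r$ into the policy
$$\pi_\beta(dx)\propto e^{r(x)/\beta}\pi_{\rm ref}(dx),$$
so a reward model must be accurate where this tilt puts its mass. With reference data, one can emphasize that region by giving each sample the weight $e^{y/\beta}$. Higuchi et al. [1] studied this scheme in the Gaussian single-index model
$$x\sim\mathcal N(0,I_d),\qquad y=\sigma^*(\langle\theta^*,x\rangle)+\zeta .$$
They observed that the weight also transforms the label. The cost of finding $\theta^*$ is then governed by the generative exponent (GE) of the link instead of its information exponent (IE).

Their guarantee has two hypotheses. The link must be an upper-bounded polynomial, and $\beta$ must exceed a link-dependent constant, which they interpret as protection against a few misleading high-reward samples. An earlier analysis of exponential weights uses clipping and a polylogarithmic temperature [2]. Both conditions are only known to be sufficient. We therefore ask: *at which temperatures does reward weighting learn the feature, and at what cost?*

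Our contributions are the following.

- **No Threshold for Upper-Bounded Rewards.** Every fixed temperature attains the generative exponent, apart from a finite set whose size is bounded in terms of the degree. Under a nondegeneracy condition, a polynomially small temperature costs $d^{1+o(1)}\beta^{-1-1/(2p_{\max})}$ samples, where $2p_{\max}$ is the order of the flattest reward maximum.

- **Blind Temperatures.** At the exceptional temperatures, weighting can erase a signal that unweighted SGD would use. This already happens for $\sigma^*(u)=-u^2$. For any $K$ temperatures, some link of degree at most $q$ and information exponent one has weighted exponent of order $q/K$ or more at all of them. Almost every set of $q+2$ temperatures covers all links.

- **A Sharp Threshold without Upper-Boundedness.** For the remaining polynomial links we find the exact sample exponent. In degree at least three, a temperature of order $(\log d)^{q/2-1}$ is necessary, and we identify the constant. The same constant governs the batch softmax average, for which too much data also destroys the feature.

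## 2 Related Work

**Exponential Reward Weighting.** Exponential weights are standard in reward-weighted regression [3]. The closest results to ours are Lemma 4.2 and Theorem 4.3 of [1], and the analysis of softmax attention in [2]. These are guarantees at high temperature. We use the model and first-layer update of [1] and add the low-temperature regime together with converses.

**Label Transformations.** The generative exponent was introduced in [4], and gradient methods that exploit label transformations are studied in [5, 6, 7]. Polynomial links are learnable from nearly linearly many samples [8]. Lee et al. [5] showed that some power of a degree-$q$ link has information exponent at most two, with a non-explicit bound on that power. Lemma 4.2 below gives the bound $q+1$.

**Sample Complexity of Online SGD.** Ben Arous et al. [9] proved that information exponent $k$ leads to sample exponent $\max\{1,k-1\}$, under moment and step-size conditions. We follow their separation of the overlap into drift and martingale parts. Barzilai and Shamir [10] prove lower bounds for unprojected SGD under a gradient condition number that excludes rare large gradients. Such gradients cause the transitions in Section 5, so we need a criterion without moment assumptions.

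**Borrowed Ideas.** The competition between typical and extreme exponential weights is familiar from the random energy model [11, 12]. Our blind links use the Gaussian quadrature idea behind the hard instances of [13]. The argument for generic temperatures is a dimension count in the manner of Sontag [14].

## 3 Problem Setup

Fix $\tau>0$ and a nonconstant polynomial $\sigma^*$ of degree $q$. A sample is
$$x\sim\mathcal N(0,I_d),\qquad u=\langle\theta^*,x\rangle,\qquad y=\sigma^*(u)+\zeta,\qquad \zeta\sim{\rm Unif}[-\tau,\tau],$$
where $\|\theta^*\|=1$ and $\zeta$ is independent of $x$.

Let $G\sim\mathcal N(0,1)$ have density $\phi$, and write $\mathsf H_j[f]=\mathbb E[f(G){\rm He}_j(G)]$. Then ${\rm IE}(f)$ is the least $j\ge1$ with $\mathsf H_j[f]\neq0$, and ${\rm GE}(f)$ is the least information exponent of a square-integrable function of $f$.

The student activation $\sigma$ is a fixed polynomial. We put $V_j=\mathsf H_j[\sigma']$ and assume $V_0V_1\ne0$. A neuron starts from a uniform $w_0\in\mathbb S^{d-1}$ and an independent uniform sign $a$. On fresh samples it follows the update of [1]:
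$$w_{t+1}=\frac{w_t+\eta_t\,a\,Y_t\,\sigma'(\langle w_t,x_t\rangle)P^\perp_{w_t}x_t}{\|w_t+\eta_t\,a\,Y_t\,\sigma'(\langle w_t,x_t\rangle)P^\perp_{w_t}x_t\|},\qquad Y=ye^{y/\beta}. \tag{1}$$
Here $P_w^\perp=I-ww^\top$. We write $m_t=\langle w_t,\theta^*\rangle$. Our lower bounds allow $\eta_t>0$ to depend arbitrarily on the past. Our upper bounds use a constant step size.

**Definition 3.1 (Sample exponent).** Given temperatures $\beta=\beta(d)$, the sample exponent $\mathsf s\in[0,\infty]$ is the infimum of all $s$ such that, for some step sizes and some constant $C$,
$$\liminf_{d\to\infty}\ \mathbb P\Big(\max_{t\le d^s}|m_t|\ge(\log d)^{-C}\Big)>0 .$$

This is the weak-recovery level of [1], taken up to sign.

**Definition 3.2 (Weighted exponent and blind temperatures).** For a fixed $\beta$ at which $Y$ has a finite moment of order greater than one, let
$$U_j(\beta)=\mathbb E[Y\,{\rm He}_j(u)],\qquad k(\beta)=\min\{j\ge1:U_j(\beta)\neq0\}.$$
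The temperature is *blind* if $k(\beta)\ge3$.

Constants $c,C$ do not depend on $d$. The symbol $L$ denotes a fixed power of $\log d$ that may change between occurrences. The symbol $\nu$ denotes a quantity that is $O(d^{-C})$ for every $C$.

## 4 Feature Recovery for Upper-Bounded Rewards

### 4.1 Two general tools

The normalization in (1) saturates once $|Y|$ exceeds $A=1/(\eta\sqrt d)$. Let $Y_A$ be $Y/A$ clipped to $[-1,1]$, and define
$$M_j(A)=\mathbb E|Y_A|^j,\qquad b_j(A)=\mathbb E[Y_A{\rm He}_j(u)],$$
$$D_A(m)=(1-m^2)\sum_{j=1}^{\deg\sigma}\frac{b_j(A)V_{j-1}}{(j-1)!}\,m^{j-1}.$$
Clipping appears only in the analysis.

**Lemma 4.1 (Recovery criterion without moment assumptions).** There is a power $L_0$ of $\log d$, depending only on $\sigma$, with the following property. Let $Y$ be any real function of $y$, possibly depending on $d$. Let $L_0/\sqrt d\le\rho\le1/2$ and $1\le T\le d^{O(1)}$.

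**(a)** Suppose that for some $A$, throughout one of the two intervals $\pm[1/(2\sqrt d),\rho]$,
$$|D_A(m)|\ge L_0\sqrt d\,|m|\,\big(M_2(A)+1/T\big).$$
Then, with $\eta=1/(A\sqrt d)$, the event $\max_{t\le T}|m_t|\ge\rho$ has conditional probability $1-o(1)$ on a set of initializations of probability bounded away from zero.

**(b)** Suppose that for all $A>0$ and all $|m|\le\rho$,
$$|D_A(m)|\le L_0^{-1}\sqrt d\,\rho\,\big(M_2(A)+1/T\big).$$
Then $\mathbb P(\max_{t\le T}|m_t|\ge\rho)\le\nu$ for every step-size schedule.

For a wide network, part (a) gives recovery for a constant fraction of the neurons. Part (b) excludes recovery for polynomially many neurons simultaneously. The proof is in Appendix A.

**Lemma 4.2 (An explicit power suffices).** For every nonconstant real polynomial $\sigma^*$ of degree $q$,
$$J_*:=\min\{i\ge1:\mathsf H_2[(\sigma^*)^i]\neq0\}\le2\lceil q/2\rceil .$$

In particular ${\rm GE}(\sigma^*)\le2$, as is known. This lemma and the remaining results of the section are proved in Appendix B.

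### 4.2 Fixed and vanishing temperatures

**Theorem 4.3 (No temperature threshold).** Let $\sigma^*$ be upper-bounded.

**(a)** At every fixed $\beta>0$ we have $\mathsf s\ge\max\{1,k(\beta)-1\}$, with equality if $V_{k(\beta)-1}\ne0$. If $\beta$ is not blind, weak recovery takes $\widetilde O\big(d\,\mathbb E[Y^2]/(U_1^2+U_2^2)\big)$ samples.

**(b)** We have $k(\beta)={\rm GE}(\sigma^*)$ for all but at most $C(q)$ values of $\beta\in(0,\infty)$, where $C(q)$ depends only on $q$.

Part (a) is the law of [9], extended to arbitrary step sizes. Part (b) shows that the threshold in [1] is needed only to avoid finitely many points.

The high-temperature cost also becomes explicit. The bound in [1] contains a factor $\beta^{2(I_*-1)}$, where $I_*$ is the first power of the link that attains the generative exponent. Taylor expansion gives $|U_2(\beta)|\asymp\beta^{1-J_*}$ as $\beta\to\infty$. Since $q$ is even, Lemma 4.2 shows that a factor $\beta^{2(q-1)}$ always suffices.

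Next let the temperature vanish. Write $B_*=\max\sigma^*$, and let $2p_{\max}$ be the largest order of a global maximum. By [1, Lemma B.2], as $\beta\downarrow0$,
$$\mathbb E\,e^{(\sigma^*(G)-B_*)/\beta}\sim c\,\beta^{1/(2p_{\max})},$$
and the law of $u$ under $\pi_\beta$ converges to a law $\mu_0$ on the maximizers.

**Theorem 4.4 (Cost of a vanishing temperature).** Let $\sigma^*$ be upper-bounded with $B_*+\tau\ne0$. Assume that $\mu_0$ does not have both mean zero and second moment one. If $\beta=d^{-\gamma}$ with $\gamma>0$, then
$$\mathsf s=1+\gamma\Big(1+\frac1{2p_{\max}}\Big).$$

The condition on $\mu_0$ holds whenever the maximizer is unique. Concentrating on high-reward samples then costs only the reciprocal of the fraction of samples that carry weight.

### 4.3 Blind temperatures

Exceptional temperatures occur for the simplest upper-bounded reward. For $\sigma^*(u)=-u^2$ and $t=1/\beta$,
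$$U_2=\partial_t\,\mathbb E[e^{ty}{\rm He}_2(u)]=-\frac2\tau\,\partial_t\frac{\sinh(\tau t)}{(1+2t)^{3/2}} .$$
This vanishes when $\tau\coth(\tau t)=3/(1+2t)$. For $\tau\le1/3$, the bounds $1<z\coth z\le1+z^2/3$ give a root with $1<t<2$. The odd coefficients vanish by symmetry. Hence, at some $\beta\in(1/2,1)$, weighted SGD needs $d^{3-o(1)}$ samples, whereas unweighted SGD needs $\widetilde O(d)$.

**Theorem 4.5 (Severity and number of blind temperatures).** All links below are nonconstant upper-bounded polynomials.

**(a)** Every link of degree $q$ has $k(\beta)\le2q$ at every $\beta$. For every $\beta$ and every even $q\ge4$, some link of degree $q$ has ${\rm IE}=2$ and $k(\beta)=q$.

**(b)** For any distinct $\beta_1,\dots,\beta_K$ and any $k\ge2$, some link of degree $4Kk+2$ has ${\rm IE}=1$ and $k(\beta_i)\ge k$ for every $i$.

**(c)** For almost every $(\beta_1,\dots,\beta_{q+2})$, no link of degree at most $q$ is blind at all these temperatures.

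**(d)** For every $B$ there is $\beta_0=\beta_0(q,B,\tau)$ with the following property. Every link of degree at most $q$ with $\sup\sigma^*\le B$, $\mathbb E\sigma^*(G)^2\le B$ and ${\rm Var}\,\sigma^*(G)\ge1/B$ has at most $q-1$ blind temperatures in $[\beta_0,\infty)$.

Let $K(q)$ be the least size of a set containing a non-blind temperature for every link of degree at most $q$. Parts (b) and (c) give
$$\lfloor(q-2)/12\rfloor<K(q)\le q+2 .$$
For any one fixed link, a temperature drawn from a density is almost surely non-blind.

## 5 Feature Recovery without Upper-Boundedness

Now suppose that $\sup\sigma^*=\infty$, and let $c_*$ be the absolute value of the leading coefficient. Parametrize the temperature by a constant $\gamma>0$, and define $g_q$ and $\gamma_c$ by
$$\beta=\frac{c_*}{\gamma}(\log d)^{q/2-1},\qquad g_q(s)=\frac{s-1/2}{(2s)^{q/2}},\qquad\gamma_c=\sup_{s\ge1}g_q(s). \tag{2}$$

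**Theorem 5.1 (Exact sample exponent).** Let $q\ge2$. If $q\ge3$, assume $\gamma\neq\gamma_c$. If $q=2$, exclude the finitely many blind temperatures. Then
$$\mathsf s=\inf\{s\ge1:\ g_q(s)\ge\gamma\},\qquad\inf\emptyset=\infty .$$
If $q=1$, then $\mathsf s=1+\gamma^2$ for $\gamma\le1$ and $\mathsf s=(1+\gamma)^2/2$ for $\gamma\ge1$.

The formula gives three kinds of transition.

| Degree | $\mathsf s=1$ | Intermediate phase | $\mathsf s=\infty$ |
|---|---|---|---|
| $q=2$ | $\gamma\le1/4$ | $\mathsf s=1/(2-4\gamma)$ | $\gamma\ge1/2$ |
| $q=3$ | $\gamma\le2^{-5/2}$ | $\mathsf s$ rises continuously to $3/2$ | $\gamma>3^{-3/2}$ |
| $q\ge4$ | $\gamma<2^{-1-q/2}$ | none | $\gamma>2^{-1-q/2}$ |

The critical temperatures are respectively
$$2c_*,\qquad 3^{3/2}c_*\sqrt{\log d},\qquad 4c_*(2\log d)^{q/2-1}.$$

To interpret the formula, consider $d^s$ samples. Their accumulated signal is $d^{s+o(1)}$. Their largest weight is $d^{\gamma(2s)^{q/2}+o(1)}$, and it multiplies an input of length about $\sqrt d$. The signal outweighs this single sample when $\gamma<g_q(s)$.

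The same comparison applies to the softmax average, which is the mean update of reward-weighted regression.

**Proposition 5.2 (A bounded window of sample sizes).** Let $q\ge3$, and suppose that $\sigma^*$ is neither upper-bounded nor even. Take $\beta$ as in (2), $n=\lceil d^s\rceil$ with $s>0$, and $\widehat v=\sum_{i\le n}e^{y_i/\beta}x_i$. Then, in probability,
$$\frac{|\langle\widehat v,\theta^*\rangle|}{\|\widehat v\|}\longrightarrow\begin{cases}1,& s>1\text{ and }\gamma<g_q(s),\\0,& s<1\text{ or }\gamma>g_q(s).\end{cases}$$

Since $g_q(s)\to0$ as $s\to\infty$, a sufficiently large polynomial sample always loses the feature. For SGD, a constant cap on the labels removes the obstruction.

**Corollary 5.3 (Capped labels).** Let $\sigma^*$ be any nonconstant polynomial. Replace $y$ in (1) by $\min\{y,y_0\}$, where $y_0$ is a sufficiently large constant depending on the link and $\tau$. Then weak recovery takes $\widetilde O(d)$ samples at all but finitely many fixed temperatures.

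The proofs are in Appendix C.

## 6 Conclusion and Discussion

The temperature needed for feature learning is set by the upper tail of the reward. For upper-bounded polynomial links, any fixed temperature outside a finite blind set works. For other links of degree at least three, uncapped weights need a temperature that grows with the dimension, at the rate and constant in Theorem 5.1.

Our SGD results concern weak recovery by the update (1). Strong recovery also depends on the signs of higher Hermite coefficients and is not treated. We leave open the point $\gamma=\gamma_c$ for $q\ge3$ and the degenerate links excluded from Theorem 4.4. The largest possible number of blind temperatures grows at least linearly in $q$, but our upper bound $C(q)$ is not explicit.

## Appendix A. The recovery criterion

### One step of the dynamics

Condition on the past, and put
$$A=\frac1{\eta\sqrt d},\quad h=\langle w,x\rangle,\quad z=u-mh,\quad R=\frac{\|P_w^\perp x\|^2}d,\quad\xi=\frac{aY\sigma'(h)}A.$$
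The next overlap is
$$m^+=(1-\kappa)m+Z/\sqrt d,\qquad\kappa=1-(1+\xi^2R)^{-1/2},\qquad Z=(1-\kappa)\xi z. \tag{3}$$

The event $\mathcal G=\{|u|,|h|\le\log d,\ \tfrac12\le R\le2\}$ has probability $1-\nu$. On it,
$$|Z|\le L|Y_A|,\qquad\kappa\le LY_A^2,\qquad|Z-aY_A\sigma'(h)z|\le LY_A^2. \tag{4}$$
For $|Y|\le A$, these bounds follow from $\kappa\le\xi^2R/2$. For $|Y|>A$, they follow from $|Y_A|=1$, $\kappa\le1$ and $|Z|\le|z|/\sqrt R$.

Hermite expansion gives $\mathbb E[Y_A\sigma(h)]={\rm const}+\sum_{j\ge1}b_jV_{j-1}m^j/j!$. The component of its spherical gradient along $\theta^*$ is $\mathbb E[Y_A\sigma'(h)z]=D_A(m)$. Hence
$$\mathbb E[Z1_{\mathcal G}]=aD_A(m)+O(LM_2(A)+\nu). \tag{5}$$

If $|m|\le1/2$, the conditional density of $h$ given $(u,\zeta)$ is bounded by an absolute constant. Thus $|\sigma'(h)|\ge c$ with conditional probability at least $1/2$. Since $\kappa\ge c\min\{1,\xi^2R\}$,
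$$\mathbb E[\kappa1_{\mathcal G}]\ge cM_2(A)-\nu. \tag{6}$$

These estimates are uniform in $A$ and $w$, and their constants depend only on $\sigma$. We take $L_0$ to be a sufficiently high power of $\log d$ compared with the $L$ in (4) and (5).

### Proof of Lemma 4.1(a)

By reflection, suppose the hypothesis holds on the positive interval. There $D_A$ has constant sign. With probability bounded away from zero, $a$ has this sign and $m_0\ge d^{-1/2}$. Condition on such an initialization.

Set
$$\lambda=L_0\sqrt d\,(M_2+1/T),\qquad n_0=\lceil3\sqrt d/\lambda\rceil,\qquad T'=n_0\lceil\log_2d\rceil .$$
Since $\lambda\rho\le|D_A(\rho)|\le C$, we have $\lambda\le\sqrt d$. Therefore $T'\le T$ and $T'M_2\le C\log d/L_0$.

By (4), (5), Markov's inequality and Doob's inequality, the following hold with probability $1-o(1)$. The event $\mathcal G$ occurs at each of the first $T'$ steps, and
$$\sum_{i<T'}\kappa_i\le\frac1{10},\qquad\max_{t\le T'}\Big|\sum_{i<t}\big(Z_i-aD_A(m_i)\big)\Big|\le\frac1{20}.$$

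On this event, suppose that $m_t<\rho$ for all $t\le T'$. Let $\bar m_t=\max_{i\le t}m_i$. We show by induction that $m_t\ge\frac45\bar m_t$. If this holds before time $t$, all earlier overlaps lie in the interval of the hypothesis. Summing (3) then gives, for $t_1<t$,
$$m_t\ge m_{t_1}+\frac\lambda{\sqrt d}\sum_{i=t_1}^{t-1}m_i-\frac15\bar m_{t-1}.$$
Choosing $t_1$ with $m_{t_1}=\bar m_{t-1}$ completes the induction.

Choosing $t=t_1+n_0$ gives $\bar m_t\ge\frac{12}5\bar m_{t_1}-\frac15\bar m_t$. The running maximum thus doubles every $n_0$ steps. This forces $\bar m_{T'}>1$, a contradiction. ∎

### Proof of Lemma 4.1(b)

Let $\lambda=(\log d)^2/\rho$, $S=\lambda Z/\sqrt d$ and $X=(S-\kappa)1_{\mathcal G}$. Suppose $m\in[\rho/2,\rho]$. On $\mathcal G$ we have $\lambda(m^+-m)\le X$ and $|S|\le1/2$. The inequalities $e^S\le1+S+S^2$ and $e^{-\kappa}\le1-\kappa/2$ give
$$e^X\le1+(S+S^2-\kappa/4)1_{\mathcal G}.$$
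Since $\lambda/\sqrt d\le(\log d)^2/L_0$, estimates (4)–(6) and the hypothesis imply
$$\mathbb Ee^X\le1+\frac{(\log d)^2}{L_0}\Big(M_2+\frac1T\Big)-\Big(\frac c4-o(1)\Big)M_2+\nu\le1+\frac1T .$$
This holds for every step size.

For each starting time $t_1$, consider
$$(1+1/T)^{-(t-t_1)}\exp\Big(\sum_{t_1\le i<t}X_i\Big),$$
stopped as soon as the overlap is outside $[\rho/2,\rho)$. This process is a nonnegative supermartingale.

Except with probability $\nu$, we have $|m_0|<\rho/2$ and $\mathcal G$ holds at every step. A step from below $\rho/2$ then lands below $3\rho/4$. Reaching $\rho$ therefore requires an excursion within $[\rho/2,\rho)$ on which $\sum X_i\ge(\log d)^2/4$. For each $t_1$, the maximal inequality bounds the probability of this by $e^{1-(\log d)^2/4}$. Take a union bound over $t_1$, and repeat the argument for $-m_t$. ∎

### Three bounds on the drift

Cauchy–Schwarz and truncation to $|u|\le\log d$ give, respectively,
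$$|D_A(m)|\le C\sqrt{M_2(A)},\qquad|D_A(m)|\le LM_1(A)+\nu. \tag{7}$$
We have $M_2+1/T\ge\sqrt{M_2/T}$. The first bound and Lemma 4.1(b), with $\rho=d^{-\epsilon}$ and $\epsilon\downarrow0$, therefore show that $\mathsf s\ge1$ always.

On one side of zero, the first two terms of $D_A$ have the same sign. Writing $\bar b=\max_{1\le j\le\deg\sigma}|b_j|$, on that side we have
$$|D_A(m)|\ge c\,(|b_1|+|b_2|)\,|m|\qquad\text{for }|m|\le c\,(|b_1|+|b_2|)/\bar b. \tag{8}$$

## Appendix B. Upper-bounded links

### Proof of Lemma 4.2

If $q=1$, the second power works. If $q=2$, the first power works. Otherwise let $r=\lceil q/2\rceil\ge2$ and $n=2r^2+2$, and let $x_1,\dots,x_n$ be the zeros of ${\rm He}_n$.

The function $e^{-u^2/4}{\rm He}_n(u)$ solves $f''+(n+\frac12-\frac{u^2}4)f=0$. By Sturm comparison, its zeros are at least $\pi/\sqrt{n+1/2}$ apart. The number of zeros in $[-1,1]$ is therefore at most
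$$1+\frac2\pi\sqrt{2r^2+5/2}.$$
For $r\ge3$, this is less than $r+1$. For $r=2$, it is less than $4$, and the number of zeros is even. In both cases at most $r$ zeros lie in $[-1,1]$.

Let $F=\prod_{|x_i|\le1}(\sigma^*-\sigma^*(x_i))$. This nonzero polynomial has degree at most $qr\le n-2$. Gauss–Hermite quadrature has positive weights $\omega_i$ and is exact through degree $2n-1$, so
$$\mathsf H_2[F^2]=\sum_{|x_i|>1}\omega_i(x_i^2-1)F(x_i)^2>0 .$$
The inequality is strict because $F$ cannot vanish at all $n$ nodes. Since $F^2$ is a polynomial of degree at most $2r$ in $\sigma^*$, the claim follows. ∎

The function $\mathbb E[y^i\mid u]$ is a monic polynomial of degree $i$ in $\sigma^*(u)$. Hence $J_*$ is also the least $i$ with $\mathbb E[y^i{\rm He}_2(u)]\neq0$.

### Proof of Theorem 4.3

**(a)** Here $Y$ is bounded. For $A\ge\sup|Y|$, we have $b_j=U_j/A$ and $M_2=\mathbb E[Y^2]/A^2$.

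If $\beta$ is not blind, apply (8) and Lemma 4.1(a) with
$$A=\frac{CL_0\sqrt d\,\mathbb E[Y^2]}{|U_1|+|U_2|},\qquad T=\frac1{M_2(A)}.$$
If $k=k(\beta)\ge3$ and $V_{k-1}\neq0$, then $|D_A(m)|\ge c|m|^{k-1}/A$ near zero. Apply the same lemma with $A=Ld^{(k-1)/2}$ and $T=A^2$.

For the lower bound, let $k\ge2$ and $\rho=L_0^2/\sqrt d$. If $A\ge\sup|Y|$, then $|D_A(m)|\le C\rho^{k-1}\sqrt{M_2}$ for $|m|\le\rho$. If $A<\sup|Y|$, then $M_2\ge c$, so $|D_A|\le CM_2$. Lemma 4.1(b) thus applies with $T=cd\rho^{4-2k}/L_0^2=d^{k-1-o(1)}$.

**(b)** Let $k={\rm GE}(\sigma^*)\le2$, and define
$$\psi_k(v)=\frac1{2\tau}\mathbb E\big[{\rm He}_k(G)\,1\{|\sigma^*(G)-v|\le\tau\}\big].$$
Then
$$U_k(\beta)=\int e^{v/\beta}\,v\psi_k(v)\,dv .$$

The image of the signed measure ${\rm He}_k(u)\phi(u)\,du$ under $\sigma^*$ is nonzero, by the definition of GE. The function $\psi_k$ is its convolution with a uniform law, whose Fourier transform has isolated zeros. Hence $\psi_k$ is not zero almost everywhere.

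The set $\{u:|\sigma^*(u)-v|\le\tau\}$ is a union of boundedly many intervals. Their endpoints are semialgebraic in $v$, $\tau$ and the coefficients of $\sigma^*$. Moreover, ${\rm He}_k\phi$ has antiderivative $-{\rm He}_{k-1}\phi$. Thus $\psi_k$ is definable, jointly in these parameters, in the real exponential field.

That structure is o-minimal [15], so the members of a definable family of subsets of $\mathbb R$ have uniformly boundedly many components [16]. Consequently $v\psi_k(v)$ has $N\le C(q)$ sign changes.

Suppose $U_k$ vanished at $N+1$ distinct temperatures $\beta_i$. A nontrivial combination of the functions $e^{v/\beta_i}$ has at most $N$ real zeros, counted with multiplicity. Some combination therefore has simple zeros at the $N$ sign changes and no other zeros. Its integral against $v\psi_k(v)$ is nonzero, a contradiction. This last step is Laguerre's rule of signs. ∎

By Lemma 4.2, the argument also applies to $U_2$, for every nonconstant polynomial link and all temperatures at which $U_2$ is defined.

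### Proof of Theorem 4.4

Put $y_*=B_*+\tau$ and $\delta=\beta^{1+1/(2p_{\max})}$. Rescaling the step size lets us replace $Y$ by $ye^{(y-y_*)/\beta}$, which is bounded in absolute value by a constant $C_1$.

Combine the cited Laplace asymptotics with $\mathbb Ee^{(\zeta-\tau)/\beta}\sim\beta/(2\tau)$. For every polynomial $P$, this gives
$$\mathbb E\big[e^{(y-y_*)/\beta}P(u,y)\big]=c\,\delta\Big(\int P(u,y_*)\,\mu_0(du)+o(1)\Big).$$
Polynomial growth is harmless, because the region $\sigma^*\le B_*-1$ contributes $O(e^{-1/\beta})$. For $A\ge C_1$, the hypotheses therefore give
$$|b_1|+|b_2|\asymp\bar b\asymp\delta/A,\qquad M_2\asymp\delta/A^2 .$$
The upper bound follows from (8) and Lemma 4.1(a), with $A=L\sqrt d$ and $T=A^2/\delta$.

For the lower bound, first note that $|D_A|\le C\sqrt{\delta M_2}$ when $A\ge C_1$. For $A<C_1$, let $r=\beta(1+\log(C_1/A))$. The two gaps $B_*-\sigma^*(u)$ and $\tau-\zeta$ are independent and nonnegative, so
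$$F(r):=\mathbb P(y\ge y_*-r)\asymp\min\{1,r^{1+1/(2p_{\max})}\}.$$

If $y\ge y_*-\min\{r,|y_*|/2\}$, then $|Y_A|\ge c$. Hence $M_2\ge cF(r)$. If $y<y_*-2r(\log d)^2$, then $|Y_A|\le C|y|e^{-(\log d)^2}$. Hence $M_1\le LF(r)+\nu$. By (7), $|D_A|\le LM_2+\nu$.

Lemma 4.1(b) now applies with $\rho=d^{-\epsilon}$ and $T=d^{1-3\epsilon}/\delta$, for every small $\epsilon>0$. ∎

### Proof of Theorem 4.5

Write $\mathbb E[Y\mid u]=\Gamma_\beta(\sigma^*(u))$, where
$$\Gamma_\beta(v)=z_\beta(v+\mu_\beta)e^{v/\beta},\qquad z_\beta=\mathbb Ee^{\zeta/\beta},\qquad\mu_\beta=\mathbb E[\zeta e^{\zeta/\beta}]/z_\beta>0 .$$
We twice use a consequence of Brouwer's theorem: a continuous map that is uniformly close enough to an invertible linear map on a closed ball about the origin has a zero in that ball.

**(a)** The function $\Gamma_\beta$ takes each value at most twice, so $\Gamma_\beta\circ\sigma^*-\mathbb EY$ has at most $2q$ zeros. It has nonzero inner product with the polynomial whose roots are its sign changes. Hence $k(\beta)\le2q$.

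For the construction, take $\sigma^*=\epsilon(P-{\rm He}_q)$, with $P$ in the unit ball of ${\rm span}\{{\rm He}_2,{\rm He}_4,\dots,{\rm He}_{q-2}\}$. Every derivative of $\Gamma_\beta$ is bounded on left half-lines. Thus, uniformly in $P$, for $j\ge1$,
$$U_j=\Gamma_\beta'(0)\,\mathsf H_j[\sigma^*]+\tfrac12\Gamma_\beta''(0)\,\mathsf H_j[(\sigma^*)^2]+O(\epsilon^3).$$
Both derivatives at zero are positive.

As $\epsilon\downarrow0$, the map $P\mapsto\epsilon^{-1}(U_2,U_4,\dots,U_{q-2})$ converges uniformly to an invertible linear map. It therefore has a zero $P_\epsilon$, and $P_\epsilon\to0$. At this zero, the odd coefficients vanish by parity and $U_q\neq0$. So $k(\beta)=q$.

Finally, $U_2=0$ and $\mathsf H_2[{\rm He}_q^2]=2q\cdot q!>0$. The expansion then forces $\mathsf H_2[\sigma^*]\neq0$ for small $\epsilon$.

**(b)** The functions
$$f_i(v)=(v+\mu_{\beta_i}-\beta_i/2)\,e^{v/\beta_i},\qquad i\le K,$$
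are linearly independent. Choose levels $v_1,\dots,v_K$ so that the matrix $(f_i(v_l))$ is invertible.

For each level $l$, translate the $k$ Gauss–Hermite nodes by a different small amount. This gives $n=Kk$ distinct nodes $x_{lr}$. The interpolatory quadrature weights $\omega^0_{lr}$ remain positive by continuity, and
$$\sum_r\omega^0_{lr}{\rm He}_j(x_{lr})=0\qquad(1\le j<k).$$

Let $\Pi=\prod_{l,r}(u-x_{lr})$, let $\mathcal L_{lr}$ be the Lagrange basis for all $n$ nodes, and put $P=\sum_{l,r}v_l\mathcal L_{lr}$. For positive weights $\omega$, define
$$S_\omega=\Pi^2\Bigg[\sum_{l,r}\Big(\frac{\phi(x_{lr})}{\omega_{lr}\Pi'(x_{lr})}\Big)^2\mathcal L_{lr}^2+(u\pm1)^2\Pi^2\Bigg].$$
The two choices of sign change $\mathsf H_1[S_\omega]$ by $4\mathbb E[G^2\Pi(G)^4]>0$. Fix a sign for which $\mathsf H_1[S_{\omega^0}]\neq0$.

The polynomial $S_\omega$ is nonnegative, has degree $4n+2$, and vanishes only at the nodes. Near a node,
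$$S_\omega(u)\sim\big(\phi(x_{lr})/\omega_{lr}\big)^2(u-x_{lr})^2 .$$

Take $\sigma^*=P-\lambda S_\omega$ and let $\lambda\to\infty$. Rescale by $\lambda^{-1/2}$ around each node. Uniformly for $\omega$ near $\omega^0$,
$$\frac{\sqrt\lambda\,U_j(\beta_i)}{z_{\beta_i}\sqrt{\pi\beta_i}}\longrightarrow\sum_lf_i(v_l)\sum_r\omega_{lr}{\rm He}_j(x_{lr}).$$
The bounds $S_\omega\ge c\,{\rm dist}(u,\{x_{lr}\})^2$ and $|P|\le C+S_\omega$ justify dominated convergence.

The limit is a linear map of $\omega$ into $\mathbb R^{K(k-1)}$, with coordinates indexed by $i\le K$ and $1\le j<k$. It vanishes at $\omega^0$. It is onto, because $(f_i(v_l))$ and the Vandermonde matrix of each level are invertible.

Apply Brouwer's theorem to $\omega-\omega^0$ in a small ball of a complement of the kernel. For large $\lambda$, this gives an $\omega$ at which all these $U_j(\beta_i)$ vanish exactly. Also $\mathsf H_1[\sigma^*]=\mathsf H_1[P]-\lambda\mathsf H_1[S_\omega]\neq0$.

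**(c)** Links of a given even degree $q'\le q$ form an open subset of $\mathbb R^{q'+1}$. The function $U_2$ is smooth in the link and in $\beta$. For each link it is analytic in $\beta$ and not identically zero.

Every zero of $U_2$ thus satisfies $\partial_\beta^jU_2=0$ and $\partial_\beta^{j+1}U_2\neq0$ for some $j\ge0$. By the implicit function theorem, the zero set is covered by countably many smooth graphs $\beta=\varphi_i(\sigma^*)$.

A tuple of $q+2$ temperatures that are all blind for one link lies in the image of some map $(\varphi_{i_1},\dots,\varphi_{i_{q+2}})$. The domain of this map has dimension at most $q+1$, so its image is null. There are only countably many such maps.

**(d)** The stated class of links is compact. If the claim failed, a convergent sequence in this class would have $q$ distinct zeros of
$$t\longmapsto\mathbb E[ye^{ty}{\rm He}_2(u)],$$
all tending to $t=0$. By Rolle's theorem, each derivative of order less than $q$ would also have a zero tending to $0$.

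These derivatives are jointly continuous in the link and in $t\ge0$, since $y\le B+\tau$. The limiting link would therefore satisfy $\mathbb E[y^i{\rm He}_2(u)]=0$ for $1\le i\le q$. It is nonconstant and has even degree at most $q$, which contradicts Lemma 4.2. ∎

## Appendix C. Links that are not upper-bounded

### Proof of Theorem 5.1

By reflection, assume the leading coefficient is positive.

**Clipped moments.** For $u=z\sqrt{\log d}$ with $z$ bounded, we have $y/\beta=(\gamma z^q+o(1))\log d$. Gaussian tail estimates give
$$\mathbb P(|Y|\ge d^\ell)=d^{-\Phi(\ell)+o(1)},\qquad\Phi(\ell)=\tfrac12(\ell/\gamma)^{2/q}.$$
By monotonicity, this is locally uniform in $\ell\ge0$. Integrating the tail gives, again locally uniformly,
$$M_j(d^\ell)=d^{-\Lambda_j(\ell)+o(1)},\qquad\Lambda_j(\ell)=\min_{0\le v\le\ell}\{\Phi(v)+j(\ell-v)\}. \tag{9}$$
Define
$$s_*=\inf\Big\{\tfrac12+\Lambda_1(\ell):\ \ell\ge0,\ \Lambda_2(\ell)-\Lambda_1(\ell)\ge\tfrac12\Big\}. \tag{10}$$

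**Evaluation of $s_*$.** For $q\ge2$, the function $\Phi$ is concave, so $\Lambda_j(\ell)=\min\{j\ell,\Phi(\ell)\}$. The constraint in (10) becomes $\ell\ge\frac12$ and $\Phi(\ell)\ge\ell+\frac12$, and then $\Lambda_1=\ell$. With $s=\ell+\frac12$, it reads $s\ge1$ and $g_q(s)\ge\gamma$.

For $q=1$, we have $\Lambda_j=\ell^2/(2\gamma^2)$ when $\ell\le j\gamma^2$, and $\Lambda_j=j\ell-j^2\gamma^2/2$ otherwise. The least feasible $\ell$ is $(1+3\gamma^2)/2$ if $\gamma\le1$, and $\gamma^2+\gamma$ if $\gamma\ge1$.

In each case $s_*$ is the value in the theorem. Making the constraint in (10) strict does not change it. For $q\ge2$, this is because $g_q$ increases strictly until it reaches its supremum on $[1,\infty)$, and $\gamma_c$ is excluded whenever that supremum is attained. For $q=1$, the difference $\Lambda_2-\Lambda_1$ increases strictly for $\ell>\gamma^2$.

**Lower bound.** Fix a finite $s$ with $0<s<s_*$. By (10), for every $\ell\ge0$,
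$$\Lambda_1(\ell)+\tfrac12>\min\{\Lambda_2(\ell),s\}.$$
Since $\Lambda_1\to\infty$, we can choose $\bar\ell$ with $\Lambda_1(\bar\ell)>s$. On $[0,\bar\ell]$, the inequality holds with a margin $2\epsilon$ for some $\epsilon\in(0,1/4)$. Thus, for $1\le A\le d^{\bar\ell}$,
$$M_1(A)\le d^{1/2-2\epsilon+o(1)}\big(M_2(A)+d^{-s}\big).$$

This also holds for larger $A$, because $M_1$ is nonincreasing. It holds for $A<1$, because then $M_2\ge\mathbb P(y\ge1)>0$. By (7), Lemma 4.1(b) applies with $\rho=d^{-\epsilon}$ and $T=d^s$. Hence $\mathsf s\ge s_*$.

**Upper bound.** Fix $\ell$ satisfying the constraint in (10) strictly, and let $A=d^\ell$. It suffices to prove
$$|b_1|+|b_2|\ge d^{-\Lambda_1(\ell)-o(1)},\qquad\bar b\le L(|b_1|+|b_2|). \tag{11}$$
Indeed, (8), (9) and Lemma 4.1(a) then give recovery with $\rho=1/L$ and $T=d^s$, for every $s>\frac12+\Lambda_1(\ell)$.

*Case $q=1$.* Feasibility gives $\ell>\gamma^2$, so $M_1=d^{\gamma^2/2-\ell+o(1)}$. For a large constant $C$, the region $u\le C$ contributes at most $d^{-\ell+o(1)}$ in absolute value to both $M_1$ and $b_1$. On $u>C$ we have $Y_Au\ge|Y_A|$. Hence $b_1\ge M_1/2$, while $\bar b\le LM_1+\nu$.

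*Case $q=2$.* Feasibility gives $\gamma<1/2$, so $Y$ has a finite moment of order greater than one. Dominated convergence gives $Ab_j\to U_j(\beta)$. Now (11) holds because $\beta$ is not blind. There are finitely many blind temperatures, by the remark after the proof of Theorem 4.3.

*Case $q\ge3$.* Since $\Phi(\ell)>\ell$, we can fix $\vartheta\in(\ell/\Phi(\ell),1)$. Put $r_d=\beta^{1/(2q)}$, which tends to infinity. For large $d$ and $|u|\ge r_d$, we claim that
$$\min\{e^{y/\beta},A\}\le e^{\vartheta u^2/2}. \tag{12}$$
If $u^2\ge2\Phi(\ell)\log d$, the bound holds for $A$. Otherwise,
$$\frac y\beta\le(1+o(1))\,\gamma\,(2\Phi(\ell))^{q/2-1}u^2=(1+o(1))\frac{\ell}{\Phi(\ell)}\frac{u^2}2 ,$$
which proves the claim.

By (12), the region $|u|\ge r_d$ contributes less than any power of $1/\beta$ to $Ab_j$. On its complement, $|y|\le C\sqrt\beta$ and no clipping occurs. Taylor's formula therefore gives, for each fixed $n$,
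$$Ab_j(A)=\sum_{i=1}^n\frac{\mathbb E[y^i{\rm He}_j(u)]}{(i-1)!\,\beta^{i-1}}+O(\beta^{-n}). \tag{13}$$
Taking $n=J_*$ yields $A|b_2|\ge c\beta^{1-J_*}\ge1/L$ and $A\bar b\le C$. This proves (11). ∎

### Proof of Proposition 5.2

The weight $W=e^{y/\beta}$ has the same tail exponent $\Phi$ as $|Y|$. Let $\ell_0=\gamma(2s)^{q/2}$, so that $\Phi(\ell_0)=s$. In probability,
$$\max_iW_i=d^{\ell_0+o(1)},\qquad\sum_iW_i^j=d^{\max\{s,j\ell_0\}+o(1)}\quad(j=1,2).$$
The first statement follows from the tail estimate. For the upper bound on the sums, clip at $d^\ell$ with $\ell>\ell_0$, apply (9) and Markov's inequality, and let $\ell\downarrow\ell_0$. For the lower bound, use the largest weight and the constant fraction of weights that exceed one.

Given $(u_i,y_i)_{i\le n}$, the component of $\widehat v$ orthogonal to $\theta^*$ is $\mathcal N(0,\sum_iW_i^2\,I_{d-1})$. Its norm is therefore
$$d^{1/2+\max\{s/2,\ell_0\}+o(1)}.$$
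The parallel component is at most $d^{\max\{s,\ell_0\}+o(1)}$ in absolute value. The orthogonal component dominates if $s<1$ or $\ell_0>s-\frac12$, which proves the negative statement.

Now suppose $s>1$ and $\ell_0<s-\frac12$. Take $\ell\in(\ell_0,s-\frac12)$ and $A=d^\ell$. With probability $1-o(1)$, no weight exceeds $A$. Also $\Phi(\ell)>\ell$, so (12) applies.

Every non-even polynomial has a power with nonzero first Hermite coefficient [5, Proposition 6 and Lemma 8]. The expansion leading to (13), applied to $W$, thus gives
$$\big|\mathbb E[\min\{W,A\}\,u]\big|\ge1/L,\qquad\mathbb E[\min\{W,A\}^2u^2]\le CA .$$
By Chebyshev's inequality, the parallel component has absolute value at least $n/L$. This dominates the orthogonal component. ∎

### Proof of Corollary 5.3

The capped response is bounded at each fixed temperature, so the proof of Theorem 4.3(a) applies. Its second Hermite coefficient is
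$$\int_{-\infty}^{y_0}e^{v/\beta}\,v\psi_2(v)\,dv+y_0e^{y_0/\beta}\int_{y_0}^\infty\psi_2(v)\,dv .$$
For large $y_0$, the function $\psi_2$ is not zero almost everywhere on $(-\infty,y_0)$. Repeat the rule-of-signs argument, placing one additional zero at $y_0$ to cancel the last term. The coefficient then vanishes at no more than $C(q)+1$ temperatures. ∎
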